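# Hierarchical Community Decomposition With Distortion Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchy of communities is a faithful summary of a network if every set with a small boundary can be assembled from communities whose total boundary is also small. The factor lost in this assembly is the distortion. For $n$-vertex graphs its optimal worst-case value is $\Theta(\log n)$, and the known general bounds are no better for a sharply defined community than for an arbitrary set.

We remove the dependence on $n$. Every connected undirected weighted graph with minimum cut $\theta$ has one decomposition tree that, for all $\alpha$ simultaneously, represents every cut of capacity $\alpha\theta$ with distortion $O(\log^c(2\alpha))$. Here $c$ is a large absolute constant. In an unweighted graph, a cut with $k$ edges therefore has distortion polylogarithmic in $k$. The theorem extends to any prescribed set of terminals, with $\theta$ replaced by their connectivity, and a randomized polynomial-time algorithm finds the tree with high probability. As an application, for any given $k$, a summary of $O(n)$ numbers approximates all minimum cuts between two groups of total size at most $k$ within a factor polylogarithmic in $k$.

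## 1. INTRODUCTION

Hierarchical community detection describes a network by a tree of nested vertex sets. Kennedy, Morgenstern, Wilfong and Zhang [17] observed that such a tree can consist of good communities and still miss the global structure of the network. They proposed building it with the decomposition that Räcke designed for oblivious routing [21]. Their conditions control how each community and its children are connected, with a loss that grows logarithmically with the size of the network.

This raises a question: *how well can one hierarchy capture all good communities at once?* It cannot list them, since they may overlap. However, every vertex set $A$ can be formed from sets of the hierarchy by unions and differences. Let $\tau(A)$ be the least total boundary of the sets needed. If $\tau(A)$ is close to the boundary of $A$, then $A$ is visible in the hierarchy. A tree with this property for all $A$ is called a *tree cut sparsifier*.

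Hajiaghayi [14] recently proved that the optimal worst-case distortion is $\Theta(\log n)$. For community detection this leaves something to be desired. The guarantee for a group attached by ten edges deteriorates as the rest of the network grows, much as in the resolution limit of modularity [12]. We show that the distortion of a cut can be bounded in terms of that cut alone, measured against the minimum cut.

The logarithm in earlier constructions comes from charging a cut edge at every level above it. We avoid this by grouping levels into *phases*. Within a phase, flows expose the long, path-like parts of a community, and these parts are represented by paths in the tree. After a phase, a cut either has substantial capacity among the edges just separated, or can be moved to the boundary of the community at a saving. The charges then have a bounded sum, however many phases there are.

Kennedy et al. regarded a height constraint as unnatural for community hierarchies and omitted it. We show that this freedom is necessary for our result.

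### 1.1 Contribution and Organization

- Section 2.1 defines decomposition trees and the two properties that our construction maintains.
- Section 2.2 proves Theorem 4: in a connected weighted graph, one tree represents every cut of $\alpha$ times the minimum capacity with distortion $O(\log^c(2\alpha))$. The proof gives $c=76$, which we have not optimized. This improves on $O(\log n)$ when $\log^c(2\alpha)=o(\log n)$. For large cuts the bound of [14] remains better.
- Section 2.3 gives a randomized polynomial-time implementation.
- Section 3 shows that polynomial height is necessary. It also applies the theorem to communities of prescribed size and to minimum cuts between small groups.

### 1.2 Related Work

**Trees That Represent All Cuts.** After Räcke's work [21], the distortion was reduced by Harrelson, Hildrum and Rao [15], and then to $O(\log n\log\log n)$ by Räcke and Shah [22]. Hajiaghayi [14] obtains $O(\log n)$ existentially and $O(\log n\sqrt{\log\log n})$ in randomized polynomial time. Lower bounds of $\Omega(\log n)$ appear in [14, 16].

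**Small Cuts.** The cactus [10] represents all minimum cuts exactly, and Benczúr's polygon representation [3] covers cuts below $6/5$ times the minimum. A Gomory–Hu tree [13] contains a minimum cut for every pair of vertices. For groups of vertices there can be superlinearly many distinct minimum cut values [7]. Unbreakable decompositions [9] organize the cuts below a prescribed size for parameterized algorithms. Feige and Mahdian [11] and Anand, Lee, Li and Saranurak [1] use sampling to find individual small cuts. We know of no earlier tree whose distortion is bounded, for all $\alpha$, by a function of $\alpha$ alone.

**Techniques.** DETACH and PARTITION adapt the procedures of the same names in [17, 21]. As in well-linked decompositions [8], we measure a set by its boundary. Minimum cuts with a discounted boundary appear in [14, 16, 23]. Our use of VC dimension follows [11], and we use the cut-matching game of [18]. The idea of isolating path-like parts in order to bound congestion is inspired by Bojańczyk and Pilipczuk [4].

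## 2. HIERARCHICAL COMMUNITY DECOMPOSITIONS

### 2.1 Tree Cost, Solid Sets and Lean Refinements

Let $G=(V,E)$ be an undirected graph with $n$ vertices and positive edge weights $w$. Write $\mathbf{cap}(X,Y)$ for the weight between disjoint sets, and $\mathbf{cap}(X)=\mathbf{cap}(X,V\setminus X)$. For $W\subseteq S$ put
$$\mathrm{in}_S(W)=\mathbf{cap}(W,S\setminus W),\qquad \mathrm{out}_S(W)=\mathbf{cap}(W,V\setminus S).$$
Thus $\mathrm{out}_S$ is a measure on $S$ of total mass $\mathbf{cap}(S)$. Logarithms are binary.

Fix a set $Z\subseteq V$ of at least two *terminals*. The main case is $Z=V$.

**DEFINITION 1.** *A* decomposition tree *for $Z$ is a rooted tree whose nodes carry subsets of $V$. The root carries $V$, the children of a node carry disjoint subsets of its set, and the leaves carry the singletons $\{z\}$, $z\in Z$.*

*The* cost *of a $0/1$ labeling $\ell$ of the nodes is the sum of $\mathbf{cap}(X)$ over the nodes $X$ labeled differently from their parents. For $A\subseteq V$, let $\tau(A)$ be the least cost of a labeling in which the leaf $\{z\}$ has label 1 exactly when $z\in A$.*

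We identify nodes with their sets, although several nodes may carry the same set.

Given a labeling, assign each vertex the label of the deepest node containing it. Any edge whose ends get different labels leaves a set counted in the cost. So $\tau(A)$ is at least the minimum capacity of a cut separating $A\cap Z$ from $Z\setminus A$. For $Z=V$ this says $\tau(A)\ge\mathbf{cap}(A)$.

Suppose that every cut separating two terminals has capacity at least $\theta>0$. In the proofs we scale the weights so that $\theta=1$, and we fix a *root terminal* $z_0$. A *region* is a subset of $V\setminus\{z_0\}$ that contains a terminal. **Every region has capacity at least 1.** A set without terminals is *idle*.

The next definition has two parameters, $\lambda$ and an even integer $s$, which are chosen in Section 2.2.

**DEFINITION 2.** *A region $S$ is* solid *if there is a measure $\nu$ on $S$, consisting of $s$ atoms of mass $\mathbf{cap}(S)/s$ at not necessarily distinct vertices, such that for all $W\subseteq S$,*
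$$|\mathrm{out}_S(W)-\nu(W)|+\min\{\nu(W),\nu(S\setminus W)\}\le\lambda\,\mathrm{in}_S(W).$$

A singleton region is solid. Solidity implies
$$\min\{\mathrm{out}_S(W),\mathrm{out}_S(S\setminus W)\}\le\lambda\,\mathrm{in}_S(W),$$
which is our counterpart of not being $\lambda$-detachable in [17].

For a $0/1$ coloring of the vertices, let $\kappa(S)$ be the weight of the bichromatic edges inside $S$. A *majority label* of $S$ is a color holding at least half of the measure $\mathrm{out}_S$. The *mislabeled set* $M_S$ of a labeled node $S$ consists of its vertices whose color differs from its label. If $S$ is solid and has a majority label, then
$$\mathrm{out}_S(M_S)\le\lambda\kappa(S),\qquad \mathbf{cap}(M_S)\le(\lambda+1)\kappa(S).\tag{1}$$

**DEFINITION 3.** *A* refinement *of a region $P$ is a tree of regions with root $P$, in which the children of a node are disjoint subsets of it and the leaves cover $P\cap Z$. It is* $a$-lean *if, for every coloring and every label of $P$, the other nodes can be labeled so that*
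$$\text{cost}+\sum_{\text{leaves }C}\mathbf{cap}(M_C)\le a\cdot\mathbf{cap}(M_P).$$

By symmetry, it suffices to check leanness when $P$ has label 0.

### 2.2 Constructing the Hierarchy

**THEOREM 4.** *There is an absolute constant $c$ with the following property. Suppose every cut separating two terminals has capacity at least $\theta>0$. Then there is a decomposition tree for $Z$ such that every $A\subseteq V$ separating two terminals satisfies*
$$\tau(A)=O\!\left(\mathbf{cap}(A)\,\log^c\frac{2\,\mathbf{cap}(A)}{\theta}\right).$$
*For rational weights, a randomized polynomial-time algorithm finds such a tree with high probability.*

We first reduce the theorem to a lemma that handles cuts up to a given capacity $K$. Its tree has some *open* nodes, which are left for later refinement. The lemma bounds the loss for all cuts, so that larger cuts can be handled afterwards.

**LEMMA 5.** *For every sufficiently large integer $K$ there is a decomposition tree whose root has children $\{z_0\}$ and $V\setminus\{z_0\}$, with some internal regions marked open, such that:*

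*(a) If $R$ is open, and $U\subseteq R$ splits no child of $R$ and has $\mathbf{cap}(U)\le K$, then the children inside $U$ have total capacity $O(\log^2K)\,\mathbf{cap}(U)$.*

*(b) For every $A\subseteq V\setminus\{z_0\}$ there are a labeling $\ell$ and sets $U_R\subseteq R$, one for each open $R$, as follows. The labeling has $\ell(V)=0$ and agrees with $A$ on the leaves. The set $U_R$ contains the children labeled differently from $R$ and avoids the other children. Finally,*
$$(\text{cost of nodes whose parent is not open})+\sum_{R\text{ open}}\mathbf{cap}(U_R)\le\log^{18}\!K\cdot\mathbf{cap}(A).$$

**PROOF OF THEOREM 4.** The running time is treated in Section 2.3.

The *torso* of an open node $R$ is obtained by contracting each child to a vertex and $V\setminus R$ to a vertex $o$. We take the contracted vertices as its terminals and $o$ as its root terminal. Each contains an original terminal, so any cut separating them has capacity at least 1. A decomposition tree of the torso, with its root and the leaf $\{o\}$ removed, can be inserted between $R$ and its children. Capacities are unchanged by this insertion.

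Let $K_1$ be a large constant power of two, and let $\log K_{j+1}=\log^2K_j$. Begin with a root whose children are $\{z_0\}$ and the open node $V\setminus\{z_0\}$. The children of this open node are the other terminal singletons.

At stage $j$, close every open node by inserting the tree that Lemma 5 gives for its torso and $K_j$. The open nodes of the inserted trees pass to the next stage. There are two exceptions.

- If an open node has one child, insert a minimum cut between that child and $o$. This loses nothing.
- If $K_j\ge n$, insert a tree cut sparsifier of the torso, rooted at $o$ and with idle sets deleted, and stop. By [14, Theorem 1], one with distortion $O(\log n\log\log n)\le\log^{18}K_j$ can be computed in polynomial time.

Fix $A$. After complementing, assume $z_0\notin A$, and put $\alpha=\mathbf{cap}(A)\ge1$. Let
$$\Pi_j=\prod_{i\le j}\log^{18}K_i\le\log^{36}K_j.$$
Apply (b) to $A$, then to each $U_R$ in its torso, and so on, exchanging the labels when $\ell(R)=1$. At stage $j$, the cost incurred and the capacities of the new sets $U_R$ sum to at most $\alpha\Pi_j$.

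Let $J$ be the first index with $\alpha\Pi_J\le K_J$. After stage $J$, every $U_R$ has capacity at most $K_J$. Give the label $\ell(R)$ to all nodes inserted later between $R$ and its children. By (a), the total cost is $O(\alpha\log^{38}K_J)$. This bound also holds if the construction stops earlier.

If $J=1$, we are done. Otherwise $\alpha>K_{J-1}/\Pi_{J-1}\ge\sqrt{K_{J-1}}$, so $\log K_J\le4\log^2\alpha$. The theorem follows with $c=76$. □

The rest of this section proves Lemma 5. Set
$$N=K^4,\quad s=2N^4,\quad h=\lceil\log_{3/2}N\rceil+1,\quad \varepsilon=\tfrac1{150},\quad \varphi=\frac{\varepsilon}{2h},\quad \lambda=c_1h^2,$$
where $c_1$ is a sufficiently large constant.

**Making sets solid.** Call $U\subset C$ *detachable* if $\mathrm{in}_C(U)<\varphi\,\mathrm{out}_C(U)$ and either $U$ is idle or $\mathrm{out}_C(U)\le\mathbf{cap}(C)/2$.

**LEMMA 6.** *Given a region $C$ with $\mathbf{cap}(C)\le N$, one can find either a detachable subset or a measure certifying that $C$ is solid.*

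**PROOF.** We first show that the traces on $Z$ of sets of capacity at most $2N$ have VC dimension at most $8N$. Suppose $d\ge2$ terminals are shattered. The Lovász–Cherkassky theorem [6, 20] gives a fractional multiflow among them whose value is half the sum of their minimum isolating cuts. This value is at least $d/2$. A random bipartition separates half of the flow in expectation, so some bipartition needs a cut of capacity at least $d/4$. Hence $d\le8N$.

All flows below are in $G[C]$. Try to route the measure $\mathrm{out}_C$ to the terminals of $C$ with congestion $1/\varphi$. If this fails, max-flow min-cut gives an idle detachable set. Otherwise the arriving flow is a measure $\mu$ on terminals with
$$|\mathrm{out}_C(W)-\mu(W)|\le\mathrm{in}_C(W)/\varphi\qquad(W\subseteq C).$$

Sample the $s$ atoms of $\nu$ independently in proportion to $\mu$. For VC dimension $d$, a sample of size $O(d\beta^{-2}\log(d/\beta))$ estimates all probabilities within $\beta$, with probability at least $1/2$ [24]. Take $\beta=1/N$. Then with probability at least $1/2$ the sample is *good*, meaning that $|\mu(W)-\nu(W)|\le1$ whenever $\mathbf{cap}(W)\le2N$.

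Try to route $\mu$ to $\nu$ with congestion $2/\varphi$. A failure gives a set $W$ with $|\mu(W)-\nu(W)|>2\,\mathrm{in}_C(W)/\varphi$. Both $W$ and $C\setminus W$ then contain terminals, and $\mathbf{cap}(W)\le2N$. If the sample is good, then $\mathrm{in}_C(W)<\varphi/2$. Both sides are regions, so each has $\mathrm{out}_C\ge1/2$, and the side with smaller $\mathrm{out}_C$ is detachable. If neither side is detachable, sample again.

If the routing succeeds, then $|\mathrm{out}_C(W)-\nu(W)|\le3\,\mathrm{in}_C(W)/\varphi$ for every $W$. The Leighton–Rao algorithm for product demands [19] minimizes
$$\mathrm{in}_C(W)/\min\{\nu(W),\nu(C\setminus W)\}$$
within a factor $O(\log s)=O(h)$. If its cut has ratio below $\varphi/4$, the side with smaller $\mathrm{out}_C$ is detachable. Otherwise every ratio is $\Omega(\varphi/h)$, and $\nu$ certifies solidity. □

**Algorithm 1: DETACH**

```
Input: a set P avoiding z0, with cap(P) ≤ N
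start with the partition {P}
while some part C is a region not yet certified solid do
    apply Lemma 6 to C
    if it returns a detachable set U then
        replace U by a subset of U minimizing in_C − φ·out_C
        split C into U and C \ U
return the partition
```

**LEMMA 7.** *DETACH partitions $P$ into idle sets and solid sets, and each solid part has capacity at most $\mathbf{cap}(P)$. The edges between parts have total weight at most $\varepsilon\,\mathbf{cap}(P)$. For every $W\subseteq P$,*
$$\sum_{\text{parts }C}\mathbf{cap}(W\cap C)\le(4h+2)\,\mathbf{cap}(W).\tag{2}$$

**PROOF.** The replacement keeps $U$ detachable. At each split, $\mathbf{cap}(C\setminus U)\le\mathbf{cap}(C)$. Moreover, either $U$ is idle and is never split again, or $1\le\mathbf{cap}(U)\le\frac23\mathbf{cap}(C)$. This proves the capacity bound and shows that each vertex lies in at most $h$ of the sets $U$.

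Comparing $U$ with $U\setminus W$ in the minimization gives
$$\mathbf{cap}(U\cap W,C\setminus U)\le\mathbf{cap}(U\cap W,U\setminus W)+\varphi\,\mathrm{out}_C(U\cap W).$$
Let $y$ be the weight of the edges inside $W$ that end up between parts. An edge counted in the last term either leaves $W$ or contributes to $y$. Summing over all splits therefore gives
$$y\le h\,\mathrm{in}_P(W)+\varphi h\,(\mathbf{cap}(W)+2y).$$
Hence $y\le2h\,\mathrm{in}_P(W)+\varepsilon\,\mathbf{cap}(W)$. Taking $W=P$ bounds the weight between parts. The left side of (2) equals $\mathbf{cap}(W)+2y$, so (2) follows too. □

**Forming open nodes.** Give a solid set $C$ the weight $\mathrm{wt}(C)=\min\{\mathbf{cap}(C),K^2\}$, which is at least 1. Given disjoint solid parts in a region $R$, call $U\subseteq R$ *mergeable* if:

- it splits no part and contains at least one;
- $\mathbf{cap}(U)\le K^3$;
- the parts inside it have total weight at least $2\,\mathbf{cap}(U)$.

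**Algorithm 2: PARTITION**

```
Input: a region R
start with the parts {z}, for the terminals z in R
while there is a mergeable set U do
    replace the parts inside U by the solid parts of DETACH(U)
return the parts
```

**LEMMA 8.** *PARTITION makes $O(nK^2)$ iterations. Its parts are solid and cover $R\cap Z$. Each is a singleton or has capacity at most $K^3$. Taken as the children of $R$, they satisfy Lemma 5(a).*

**PROOF.** The new parts in an iteration have total capacity at most $(1+2\varepsilon)\mathbf{cap}(U)$. Since $\mathbf{cap}(U)\ge1$, the total weight falls by at least $1/2$. It starts at no more than $nK^2$.

Call $U$ *violating* if it splits no part, $\mathbf{cap}(U)\le K$, and its parts have total capacity above $\lambda\,\mathbf{cap}(U)$. As $K^2>\lambda K$, their total weight also exceeds $\lambda\,\mathbf{cap}(U)$. So a violating set is mergeable, and none remains at the end. The other claims follow from Lemma 7. □

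**Finding the path-like parts.** We use the following form of the cut-matching game [18]. In each round, a cut player bisects $s$ points, and an opponent supplies a fractional perfect matching across the bisection. There is a randomized polynomial-time strategy for $r=O(\log^2s)$ rounds after which, with at least constant probability, each set of $j\le s/2$ points has total matching weight at least $j/2$ leaving it.

The proof in [18] is written for integral matchings. It covers fractional ones because its potential is convex. That potential also certifies success, so a failed game can be replayed. Put $q=4(2r+1)$.

A *layering* of $S$ is an ordered partition of $S$. For $W\subseteq S$, write $W_{\le i}$ for the part of $W$ in the first $i$ layers and $W_{>i}$ for the rest.

**LEMMA 9.** *A solid set $S$ has $r+1$ layerings, each with its own edge weights $x$ on $G$ extended by one new vertex outside $S$, such that the following hold for all $W\subseteq S$.*

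*(a) We have $w_e\le x_e\le q\lambda w_e$ on $E$, and $\mathbf{cap}(W)\le\mathbf{cap}_x(W)\le2q\lambda\,\mathbf{cap}(W)$.*

*(b) For each layering and every $i$, with capacities measured in its weights $x$,*
$$\mathbf{cap}(W_{\le i},W_{>i})\le\min\{\mathrm{out}_W(W_{\le i}),\mathrm{out}_W(W_{>i})\}.\tag{3}$$

*(c) Let $F$ be the set of edges inside $S$ whose ends are separated by some layering, and let $\mathrm{in}^F_S(W)$ be their contribution to $\mathrm{in}_S(W)$. In the original weights,*
$$\min\{\mathrm{out}_S(W),\mathrm{out}_S(S\setminus W)\}\le\frac{q\lambda}4\,\mathrm{in}^F_S(W)+\frac14\,\mathrm{in}_S(W).\tag{4}$$

**PROOF.** Let $\nu$ certify solidity. We route $r+1$ signed demands $b$. The first is $\mathrm{out}_S-\nu$. Each of the others is the difference between the two halves of a bisection of the atoms of $\nu$. All have total zero and satisfy $|b(W)|\le\lambda\,\mathrm{in}_S(W)$. Each can therefore be routed in $G[S]$ by a flow with $|f_e|\le\lambda w_e$.

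Among such flows, choose one minimizing
$$\sum_e\max\{0,|f_e|-w_e/q\}.$$
Linear programming duality gives vertex potentials $\pi$ such that the flow on each edge $e$, oriented from $u$ to $v$, minimizes its own term minus $(\pi(v)-\pi(u))f_e$ over $[-\lambda w_e,\lambda w_e]$. If $\pi(u)=\pi(v)$, this forces $|f_e|\le w_e/q$. If $\pi(u)<\pi(v)$, it forces $f_e\ge w_e/q$.

Take the level sets of $\pi$, in increasing order, as the layers. Put $x_e=\max\{w_e,q|f_e|\}$ inside $S$ and $x_e=w_e$ elsewhere. Join each $v\in S$ to the new vertex with weight $q|b(v)|$. Part (a) follows from
$$\sum_{v\in W}|b(v)|\le\mathrm{out}_S(W)+\nu(W)\le2\,\mathrm{out}_S(W)+\lambda\,\mathrm{in}_S(W).$$

Using the new edges, $qf$ extends to a flow that is conserved at every vertex of $S$ and respects the weights $x$. It saturates every edge between layers in the upward direction. So the left side of (3) is the net flow from $W_{\le i}$ to $W_{>i}$. That amount must enter $W_{\le i}$ from outside $W$, and must leave $W_{>i}$ for the outside of $W$. This proves (b).

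Choose the bisections by the cut-matching game. A path decomposition of each flow supplies the fractional matching, with mass that cancels at a vertex matched there. In each of the $r+1$ flows, the paths whose ends are separated by $W$ carry at most
$$\Gamma=\lambda\,\mathrm{in}^F_S(W)+\mathrm{in}_S(W)/q.$$
The first flow gives $|\mathrm{out}_S(W)-\nu(W)|\le\Gamma$. The others give $\min\{\nu(W),\nu(S\setminus W)\}\le2r\Gamma$. Their sum $(2r+1)\Gamma$ is the right side of (4). □

The coefficient $1/4$ in (4) is what will make the charges summable. To use it, we must separate the layers. There may be arbitrarily many layers, and the next lemma makes progress at a cost independent of their number.

**LEMMA 10 (SWEEP).** *Fix a layering from Lemma 9, and measure capacities and solidity in its weights. A region $P\subseteq S$ with $t=\mathbf{cap}(P)\le N$ has an $O(\lambda h^2)$-lean refinement with solid leaves. Each leaf has capacity at most $t$, and either lies in one layer or has capacity at most $(1-\varepsilon)t$.*

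**PROOF.** Let $W_I$ be the part of $W$ in an interval $I$ of layers. Applying (3) at both ends of $I$ gives
$$\mathbf{cap}(W_I)\le\mathbf{cap}(W).\tag{5}$$

*Step 1: slabs and cores.* Call a solid set *large* if its capacity is at least $(1-2\varepsilon)t$. Scan the layers of $P$ in order, adding them one at a time to a slab and running DETACH on the slab after each addition. As soon as a large part appears, close the slab, call that part its *core*, and start a new slab.

This gives slabs $B_1,\dots,B_p$ with cores $C_1,\dots,C_p$. There is also a possibly empty last slab $B_{p+1}$ whose partition has no large part. If $p=0$, the solid parts of that partition form the required refinement by (2). Assume $p\ge1$, and put $P'=B_1\cup\dots\cup B_p$ and $R_j=B_j\setminus C_j$.

By (5), $\mathbf{cap}(B_j)\le t$. By Lemma 7, $\mathbf{cap}(C_j,R_j)\le\varepsilon t$. Hence
$$\mathrm{out}_{B_j}(C_j)\ge(1-3\varepsilon)t,\qquad\mathrm{out}_{B_j}(R_j)\le3\varepsilon t,\qquad\mathbf{cap}(R_j)\le4\varepsilon t.$$
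For $j<p$ we also have $\mathbf{cap}(B_j\cup B_{j+1})\le t$. It follows that
$$\mathbf{cap}(B_j,B_{j+1})\ge(\tfrac12-3\varepsilon)t,\qquad\mathbf{cap}(C_j,C_{j+1})\ge(\tfrac12-9\varepsilon)t.$$
Write $B_{\le j}=B_1\cup\dots\cup B_j$. By (3), the weight between $B_{\le j}$ and the rest of $P'$ is at most $t/2$. The edges between $C_j$ and $C_{j+1}$ use all but $9\varepsilon t$ of this allowance. So, with $R_{>j}=R_{j+1}\cup\dots\cup R_p$,
$$\mathbf{cap}(R_1\cup\dots\cup R_j,\;R_{>j})\le9\varepsilon t.\tag{6}$$

Let $C_{p+1}$ denote the set of all vertices outside $P'$. Then
$$\mathbf{cap}(C_j,C_{j+1})\ge t/4\qquad(1\le j\le p).\tag{7}$$
Only the case $j=p$ remains to be checked. It is immediate if $p=1$. Otherwise (3) gives $\mathrm{out}_{P'}(B_p)\ge\mathbf{cap}(B_{p-1},B_p)$, and $R_p$ accounts for at most $3\varepsilon t$ of this.

*Step 2: assigning the other vertices.* Let $Q_0=R_1\cup\dots\cup R_p$. For $j=1,\dots,p$, choose $U_j\subseteq Q_{j-1}\cap B_{\le j}$ to minimize
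$$g_j(U)=\mathrm{in}_{Q_{j-1}}(U)-\tfrac12\,\mathrm{out}_{Q_{j-1}}(U),$$
and put $Q_j=Q_{j-1}\setminus U_j$. For $j=p$, choose the minimizer $U_p=Q_{p-1}$. The vertices postponed at step $j$ form the set $D_j=Q_j\cap B_{\le j}$. Put $D_0=\emptyset$.

The inequality $g_j(U_j)\le g_j(U_j\cup D_j)$ and (6) give
$$\mathbf{cap}(D_j,U_j)+\tfrac12\,\mathrm{out}_{Q_{j-1}}(D_j)\le\mathbf{cap}(D_j,R_{>j})\le9\varepsilon t.$$
Thus $\mathbf{cap}(D_j)\le27\varepsilon t$. Since $U_j=(D_{j-1}\cup R_j)\setminus D_j$, we get $\mathbf{cap}(U_j)\le58\varepsilon t<t/2$. The sets
$$Y_j=\bigcup_{i\le j}(C_i\cup U_i)=B_{\le j}\setminus D_j$$
have capacity at most $2t$.

*Step 3: the refinement.* The children of $P$ are $Y_p=P'$ and $B_{p+1}$. The children of $Y_j$ are $Y_{j-1}$, $C_j$ and $U_j$, where $Y_0=\emptyset$. Split $B_{p+1}$ by its recorded partition.

Let $B_j^-$ be $B_j$ without its last layer. Its recorded partition has no large part. Split $C_j$ into its intersection with that last layer and its intersections with the parts $X$ of $B_j^-$. The first piece has capacity at most $t$ by (5). If $C_j\cap X$ contains a terminal, then $X$ is solid and not large, so
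$$\mathbf{cap}(C_j\cap X)\le\mathbf{cap}(X)+\mathbf{cap}(C_j,R_j)\le(1-\varepsilon)t.$$
Finally, apply DETACH to those pieces and those $U_j$ that contain terminals, and delete all idle nodes. The leaves have the required properties.

*Step 4: leanness.* Let $P$ have label 0, and put $W=M_P$ and $\omega=\mathbf{cap}(W)$. Label $B_{p+1}$ and its children 0. By (5) and (2), they contribute $O(h\omega)$.

For the remaining nodes, regard every vertex outside $P'$ as having color 0. By (5), the bichromatic edges then have total weight at most $\omega$. Let $\ell_j$ be a majority label of $C_j$, and let $\ell_{p+1}=0$. Give the label $\ell_j$ to $Y_j$, to $C_j$ and $U_j$, and to all descendants of $C_j$ and $U_j$. By (1),
$$\sum_{j\le p}\mathbf{cap}(M_{C_j})\le(\lambda+1)\omega.\tag{8}$$

If $\ell_j\ne\ell_{j+1}$, every edge between $C_j$ and $C_{j+1}$ is bichromatic or has a mislabeled end. By (7) and (8), there are at most $4(\lambda+2)\omega/t$ such indices. Each costs $\mathbf{cap}(Y_j)\le2t$, so the labeling costs $O(\lambda\omega)$.

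It remains to bound the capacities of the sets $W_j=M_{U_j}$. Put
$$\xi=\sum_j\mathbf{cap}(W_j,Q_j),\qquad\eta=\sum_j\mathrm{out}_{Q_{j-1}}(W_j).$$
The inequality $g_j(U_j)\le g_j(U_j\setminus W_j)$ says
$$\mathbf{cap}(W_j,Q_j)\le\mathbf{cap}(W_j,U_j\setminus W_j)+\tfrac12\,\mathrm{out}_{Q_{j-1}}(W_j).$$
Summing gives $\xi\le\omega+\eta/2$.

An edge counted in $\eta$ is counted only once. It joins $W_j$ to a vertex $v$ in some $C_i$, or in some $U_i$ with $i<j$. At least one of the following holds.

- The edge is bichromatic. These edges weigh at most $\omega$.
- We have $\ell_i\ne\ell_j$. The edge then leaves a set counted in the cost, so these edges weigh $O(\lambda\omega)$.
- The vertex $v$ is mislabeled. The edge is then counted in (8) or in $\xi$.

Hence $\eta\le\xi+O(\lambda\omega)$. Together the two inequalities give $\xi+\eta=O(\lambda\omega)$, and so
$$\sum_j\mathbf{cap}(W_j)\le\xi+\eta+\omega=O(\lambda\omega).$$
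By (5) and two applications of (2), the splits below $C_j$ and $U_j$ multiply this bound and (8) by $O(h^2)$. □

One more step guarantees termination. For a non-singleton region $P$, pick a terminal $z\in P$ and a set $X$ of minimum capacity with $z\in X\subseteq P$. The refinement PEEL$(P)$ splits $P$ into $X$ and $P\setminus X$, splits $X$ into $\{z\}$ and $X\setminus\{z\}$, and deletes idle nodes.

**OBSERVATION 11.** *PEEL is 5-lean.*

**PROOF.** Let $P$ have label 0 and put $W=M_P$. Label $P\setminus X$ by 0, and label $X$ and its children by the color of $z$. Since $\mathbf{cap}(X\setminus M_X)\ge\mathbf{cap}(X)$, we have $\mathrm{out}_X(M_X)\le\mathrm{in}_X(M_X)$. Hence $\mathbf{cap}(M_X)\le2\,\mathbf{cap}(W)$.

If $z\notin W$, the cost is zero and $\mathbf{cap}(W\setminus X)\le3\,\mathbf{cap}(W)$. If $z\in W$, the cost is $\mathbf{cap}(X)\le\mathbf{cap}(W)$ and $\mathbf{cap}(W\setminus X)\le2\,\mathbf{cap}(W)$. □

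**Algorithm 3: PHASE**

```
Input: a non-singleton solid set S with cap(S) ≤ K³
compute the layerings of Lemma 9; start with S as the only leaf
for each layering do
    while some leaf meets two layers do
        refine all such leaves by SWEEP, in the layering's weights
    for each non-singleton leaf P do, in the original weights
        refine P by PEEL
        mark each new leaf R other than {z} as open
        give each such R the children PARTITION(R)
call PHASE on every non-singleton leaf
```

**PROOF OF LEMMA 5.** Mark $V\setminus\{z_0\}$ open and obtain its children from PARTITION. Call PHASE on each non-singleton child. By a *phase* we mean one call without its recursive calls.

When a phase starts work on a layering, its non-singleton leaves have capacity at most $2q\lambda K^3\le N$ in that layering's weights. Regions have capacity at least 1, so $O(h)$ generations of sweeps place every leaf in one layer. A phase therefore has $O(rh)$ generations of steps, and the steps of one generation act on disjoint sets. Each recursive call has fewer terminals than its caller, so the construction ends. Lemma 8 gives (a).

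For (b), color $A$ by 1 and the other vertices by 0. Process the phases from the bottom up. At the phase for $S$, first label its nodes using the current coloring. Then possibly recolor $S$. Below, $\kappa(S)$ and $M_S$ are evaluated just before this recoloring.

*Labeling a phase.* Give majority labels to $S$, to the leaves of each sweep, and to the children of each open node. In each case use the weights in which the set was certified solid. The roots of the recursive calls keep the labels they already have. These are still majority labels, because our only recoloring gives a whole set the color of its label.

Consider a step applied to a solid set $P$. By (1) and Lemma 9(a), $M_P$ has capacity $O(q\lambda^2)\kappa(P)$ in the weights used by that step. Here $\kappa$ is measured in the original weights.

For a sweep, use the labeling from Lemma 10 and then change the leaves to their majority labels. If this changes a leaf $C$, then at least half of its boundary was mislabeled, so the extra cost is at most $2\,\mathbf{cap}(M_C)$. The sweep therefore costs $O(q\lambda^3h^2)\kappa(P)$. Returning to the original weights can only lower this cost.

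For PEEL, use the labeling from Observation 11. For each resulting open node $R$, form $U_R$ from $M_R$ by including entirely each child labeled differently from $R$ and excluding each other child. By (1),
$$\mathbf{cap}(U_R)\le\mathbf{cap}(M_R)+\sum_{\text{children }C}\mathrm{out}_C(M_C)\le(1+\lambda)\,\mathbf{cap}(M_R).\tag{9}$$
Summing over the generations, the phase contributes at most
$$O(rq\lambda^3h^3)\,\kappa(S)\tag{10}$$
to the left side of (b).

*Recoloring.* If $\mathrm{out}_S(M_S)\le\kappa(S)/2$, give every vertex of $S$ the color $\ell(S)$. No terminal is recolored before its leaf is labeled, so the leaves agree with $A$.

A recoloring lowers the total bichromatic weight by at least $\kappa(S)/2$. Therefore
$$\sum_{S\text{ recolored}}\kappa(S)\le2\,\mathbf{cap}(A).$$
It also creates bichromatic edges of weight at most $\kappa(S)/2$. So the edges that are *ever* bichromatic have total weight at most $2\,\mathbf{cap}(A)$.

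Suppose instead that $S$ is not recolored, and let $F_S$ be the edge set of Lemma 9(c). Then (4) gives
$$\frac{\kappa(S)}2<\frac{q\lambda}4\,\mathrm{in}^{F_S}_S(M_S)+\frac{\kappa(S)}4,$$
so $\kappa(S)<q\lambda\,\mathrm{in}^{F_S}_S(M_S)$. Each final leaf of the phase lies in one layer of every layering. Hence no edge of $F_S$ is inside a recursive call, and the sets $F_S$ of different phases are disjoint. It follows that
$$\sum_{\text{all phases }S}\kappa(S)\le(2+2q\lambda)\,\mathbf{cap}(A).$$

Finally, label $V$, $\{z_0\}$ and $V\setminus\{z_0\}$ by 0, and label each singleton child of $V\setminus\{z_0\}$ by its color. By (9), this top open node contributes at most $(1+\lambda)\mathbf{cap}(A)$. With (10), the total is
$$O(rq^2\lambda^4h^3)\,\mathbf{cap}(A)=O(\log^{17}K)\,\mathbf{cap}(A).$$
For large $K$ this proves (b). □

### 2.3 Efficient Implementation

Lemma 5 is used only with $K<n$, so $N$ and $s$ are polynomial in $n$. Lemmas 6 and 9 take expected polynomial time. The minimizations in DETACH, SWEEP and PEEL are minimum cut problems. Each application of Lemma 5 has $O(n)$ phases. At each stage of Theorem 4, at most $n$ open nodes have two or more children, so the number of applications is polynomial.

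It remains to implement the search in PARTITION. By the proof of Lemma 8, it suffices to find a mergeable set whenever a violating set $U$ exists. We use sampling and a spreading-metric program, in the manner of [1, 2]. Contract the current parts, and contract $V\setminus R$ to $o$.

First we *mark* some parts so that the marked weight in $U$ is above $\lambda\,\mathbf{cap}(U)$ and at most $K^3$. If $U$ has weight at most $K^3$, mark all parts. Otherwise mark each independently with probability $2^{-j}$, where the expected marked weight in $U$ lies in $[K^3/4,K^3/2]$. Each part weighs at most $K^2$, so by Chebyshev's inequality the marked weight lies in $[K^3/8,K^3]$ with probability at least $1/2$. We try all $O(\log n)$ possible values of $j$.

Let $a_u$ be the weight of $u$ if it is a marked part, and zero otherwise. Over semimetrics $d$, with $y_u=d(u,o)$, minimize $\sum_ew_ed_e$ subject to
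$$\sum_ua_uy_u=1,\qquad\sum_va_v\max\{0,y_u-d(u,v)\}\le K^3y_u\quad\text{for all }u.$$
This is a linear program. A multiple of the cut metric of $U$ is feasible and has value below $1/\lambda$. In any solution, if $y_u>0$, the ball of radius $y_u/2$ about $u$ has marked weight at most $2K^3$.

For each integer $i$, take the marked parts with $2^i\le y_u<2^{i+1}$ as centers. Choose a uniform radius in $[2^{i-3},2^{i-2}]$ and a random order of the centers. Assign each vertex to the first center within that radius, if there is one. The resulting clusters avoid $o$ and have marked weight at most $2K^3$.

Each vertex is within distance $2^{i-2}$ of at most $2K^3$ centers, since these centers all lie in the ball of radius $2^{i-1}$ about any one of them. If an edge $e$ can be reached by $m$ centers, this random partition cuts it with probability $O(\log(2m))\,d_e/2^i$ [5]. Moreover, an edge can be reached only if an endpoint has $y\in[2^{i-1},2^{i+2}]$, which holds for $O(1)$ values of $i$. Summing over the clusters $X$ of each scale,
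$$\mathbb E\sum_i2^i\sum_X\mathbf{cap}(X)\le\frac{O(\log K)}{\lambda}<\frac18,\qquad\sum_i2^i\sum_Xa(X)\ge\frac12.$$
The second inequality holds because every center is assigned. So with probability at least $1/2$, some cluster has $\mathbf{cap}(X)<a(X)/2\le K^3$, and that cluster is mergeable.

We repeat each search $O(\log n)$ times before stopping. With high probability no call to PARTITION then leaves a violating set. This completes the proof of Theorem 4. □

## 3. AN EXAMPLE AND TWO APPLICATIONS

### 3.1 A Small Example

A path already shows why the height constraint must go.

**PROPOSITION 12.** *Let $G$ be the unweighted $n$-vertex path, $n\ge2$, and let $Z=V$. If a decomposition tree has $\tau(A)\le\rho$ for every prefix $A$, where $\rho$ is a positive integer, then its height $H$ is at least $n^{1/\rho}/(6\rho)$.*

**PROOF.** Merge repeated sets, so that every tree edge has capacity at least 1. Each prefix then separates the ends of at most $\rho$ edge-disjoint leaf-to-leaf paths. By choosing one leaf below each child of a node, we see that no node has more than $2\rho+1$ children.

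Let $L(j)$ be the largest number of leaves in a subtree in which each prefix separates at most $j$ such paths. Then $L(0)=1$. In any subtree, the path between its first and last leaves is separated by every prefix that splits the subtree's leaves. Remove the two paths from the subtree's root to these leaves. Each subtree that remains has the same property with $j-1$. Hence $L(j)\le2H(2\rho+1)L(j-1)$, and $n\le(6H\rho)^\rho$. □

Thus every hierarchy of logarithmic height distorts some single-edge cut of the path by $\Omega(\log n/\log\log n)$.

### 3.2 Communities of Prescribed Size

**COROLLARY 13.** *Let $G$ be connected with rational weights and minimum cut $\theta$. Let $b_j$ be the least capacity of a set of exactly $j$ vertices. In randomized polynomial time one can find, with high probability and for every $1\le j<n$, a set of exactly $j$ vertices with capacity $O(b_j\log^c(2b_j/\theta))$.*

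**PROOF.** Apply Theorem 4 with $Z=V$. A dynamic program that records a node's label and the number of leaves labeled 1 below it minimizes $\tau$ over sets of size $j$. Its answer $A$ satisfies $\mathbf{cap}(A)\le\tau(A)\le\tau(A^*)$, where $A^*$ is an optimal set. □

### 3.3 Cuts Between Small Groups

A Gomory–Hu tree estimates the minimum cut between two groups of total size $k$ within a factor $k$. Using several of our trees, we get a polylogarithmic factor in the same amount of space, with no restriction on the ratios of the weights.

**COROLLARY 14.** *For every connected weighted graph and every $k\ge2$, there is a summary consisting of $O(n)$ numbers that determines, within a factor $O(\log^ck)$, the minimum cut between any disjoint nonempty sets $X,Y$ with $|X|+|Y|\le k$.*

**PROOF.** For an integer $i$, the *$i$-classes* are the equivalence classes of the relation "connectivity at least $k^{2i}$". Consider an $i$-class that contains at least two $(i+2)$-classes. Take the first vertex of each of these as a terminal, and store the tree of Theorem 4 for $\theta=k^{2i}$. Replace each path of nodes with one child by its least capacity.

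If $n_i$ is the number of $i$-classes, these trees have total size $O(\sum_i(n_{i+2}-n_i))=O(n)$. Store a Gomory–Hu tree as well. It determines all the classes.

For a query, let $b$ be the true answer. Let $\gamma$ be the largest connectivity between a vertex of $X$ and a vertex of $Y$. A minimal set of Gomory–Hu edges of weight at most $\gamma$ separating $X$ from $Y$ has fewer than $k$ edges. So $\gamma\le b<k\gamma$. Choose $i$ with $k^{2i+1}\le\gamma<k^{2i+3}$.

For an $i$-class $C$, let $b_C$ be the minimum cut in $G$ between $X\cap C$ and $Y\cap C$. Since $b_C\le b<k^{2i+4}$, this cut splits no $(i+2)$-class. We may therefore replace the query vertices by their representatives. If $b_C>0$, the stored tree for $C$ estimates it within a factor $O(\log^ck)$.

Now delete a minimal set of Gomory–Hu edges of weight below $k^{2i}$ that separates the query vertices of different $i$-classes. There are fewer than $k$ such edges, so the graph edges between the resulting cells weigh at most $\gamma$. Restricting an optimal cut to the cells gives $\sum_Cb_C\le b+2\gamma\le3b$. Combining the optimal cuts of the classes cell by cell gives $b\le\sum_Cb_C+\gamma$. The pair attaining $\gamma$ lies in one $i$-class, so $\gamma\le\sum_Cb_C$. Hence $\sum_Cb_C$ is within a constant factor of $b$, and we return the sum of the estimates. □

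## 4. CONCLUSION

One hierarchy can represent every cut of a connected network with a loss that depends only on how far that cut is from minimum. The construction runs in randomized polynomial time, and it needs trees of polynomial height in general.

Two questions remain. The first is whether the exponent can be lowered to $c=1$. The second is whether a single tree can serve all terminal sets at once, since Theorem 4 builds its tree for a prescribed set and Corollary 14 uses several trees. Such a tree would approximate every $k$-terminal minimum cut within a factor polylogarithmic in $k$, and so would interpolate between the theorems of Gomory–Hu and Räcke.
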